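# Language Model Compression Provably Tolerates Logit Mismatch at Nearly Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to compress a text with one copy of a language model and decompress it with a slightly different one? If the logits differ by at most $\varepsilon$, the two predictions are only $O(\varepsilon^2)$ apart in KL divergence, yet the known way to reach that overhead searches through exponentially many texts. For every fixed $\gamma>0$, we construct a polynomial-time code whose overhead on long texts is $O(\varepsilon^{2-\gamma})$ nats per token, for any vocabulary and any dependence on the context. Decoding succeeds with high probability on text drawn from the model, and on every individual text along which the two models' loss differences cancel at the square-root rate. We show that no code can improve on the exponent $2$, and that a decoder which commits to each token before its next model call must pay $\Omega(\varepsilon)$. These results determine the optimal exponent for efficient codes with a small failure probability.

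## 1 Introduction

Combined with arithmetic coding, a language model compresses a text to essentially its log loss (Delétang et al., 2024). This requires the sender and receiver to compute identical probabilities. Different hardware or different weight precision will perturb the logits, and one wrongly decoded token corrupts the context for every later prediction.

Adler and Tang (2026) formalized this difficulty as bounded prediction mismatch and posed the problem of minimizing the extra length needed to tolerate it. For logit errors of size $\varepsilon$, their analysis gives an overhead of $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ for each binary digit of a token. Much less is needed in principle. If a small failure probability is allowed, the hashing method of Juba et al. (2011) pays about $\varepsilon^2/2$ per token, but its decoder takes exponential time. To our knowledge, it has been open whether an efficient code can approach the quadratic rate.

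We answer this question affirmatively. Our decoder keeps a weighted list of prefixes, and the sender uses its own losses to predict the weight of the correct one. It then supplies just enough information to keep that weight from becoming small. Each correction magnifies the disagreement between the models, so we arrange the corrections in a binary tree, where each token's error passes through only logarithmically many of them. A tokenwise martingale argument then shows that the errors largely cancel.

## 2 Background

### 2.1 Compression with Mismatched Models

The encoder holds a text $x\in[V]^n$, with $V,n\ge2$, and a model $p$. Its loss is $L_p(x)=\sum_t\log 1/p(x_t\mid x_{<t})$. It sends one prefix-free message $M$, whose length $|M|$ we measure in nats. The *overhead* is $|M|-L_p(x)$.

The decoder has another model $q$. One *call* returns $q(\cdot\mid y)$ for a prefix $y$. The models are *$\varepsilon$-close* if their logits differ by at most $\varepsilon$ in every coordinate at every prefix. Our decoder never repeats a call, so run-to-run noise that is independent of the text and the code's randomness is covered by conditioning on it.

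The parties share randomness independent of the text and models. We count real arithmetic, elementary functions and uniform random numbers at unit cost. Throughout, $C$ and $c$ are positive absolute constants, $\ell=\lceil\log_2V\rceil$, and $\delta\in(0,1/2)$ is the allowed failure probability.

An overhead below order $\varepsilon$ cannot hold for every text and model together with correct decoding. Let $q$ be uniform on bits, and let $p$ shift each pair of logits toward the actual text. Then $L_p(x)=n(\log2-\varepsilon+O(\varepsilon^2))$, although most texts require about $n\log2$ nats. In this example the numerical error anticipates the next token. We study errors that do not.

### 2.2 Hashing and the Cost of Search

Let $d_t=\log p(X_t\mid X_{<t})-\log q(X_t\mid X_{<t})$. For $\varepsilon$-close models, $d_t$ lies, given the context, in an interval of length $2\varepsilon$. Hoeffding's lemma gives, for all real $\alpha$,

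$$
\mathbb E[e^{\alpha d_t}\mid X_{<t}]\le\exp\big(\alpha\,\mathbb E[d_t\mid X_{<t}]+\alpha^2\varepsilon^2/2\big).\tag{1}
$$

If $X\sim p$, the left side equals one at $\alpha=-1$, so $\mathbb E[d_t\mid X_{<t}]\le\varepsilon^2/2$. With high probability, therefore, $L_q(X)\le L_p(X)+n\varepsilon^2/2+o(n)$. A random hash of slightly greater length identifies $X$ as the most likely match under $q$.

Finding the match is expensive. Hashing blocks of $m$ tokens separately reduces the search to $e^{O(m)}$ calls per block for fixed $V$, but adds a constant number of bits per block. That method needs $m$ of order $\varepsilon^{-2}$ to reach quadratic overhead.

## 3 Compression Bound

We develop the code in four steps and combine them in Theorem 3.5. The encoder will use only the text and numbers $p_t\in(0,1]$, each a function of $x_{\le t}$, which serve as proxies for $q_t=q(x_t\mid x_{<t})$. Write $p_{\min}=\min_tp_t$.

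The probability of a long prefix is exponentially small, which is what makes search expensive. We repeatedly replace small probabilities by random weights with the same mean. Incorrect prefixes receive uniform randomness, so their total weight stays controlled. The encoder biases the randomness of the correct prefix so that its weight stays large, and the total cost of this bias is at most the encoder's loss.

### 3.1 A Smooth Rescaling Map

Fix an integer $b\ge1$ and let $\beta=1+1/b$. For $a\in(0,1]$ and $v\in[0,1]$, define

$$
F(a,v)=\Big(v^b+\frac{1-v^b}{a}\Big)^{-\beta},\qquad \zeta(a,v)=v\,F(a,v)^{1/(b+1)}.
$$

Set $F(0,v)=0$.

**Lemma 3.1.** *Let $a,a'\in(0,1]$ and $\zeta=\zeta(a,v)$.*

1. *$F(a,\cdot)$ is nondecreasing, and $\zeta^{b+1}\le F(a,v)\le1$.*
2. *$F(a,\cdot)/a$ is a probability density with distribution function $\zeta(a,\cdot)$.*
3. *$F(a,v)/F(a',v)=\big(\zeta^b+(1-\zeta^b)\,a/a'\big)^\beta$.*

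The proof is in Appendix A.1. For uniform $v$, the new weight has mean $a$. If $v$ instead has density $F(a,\cdot)/a$, then $\zeta$ is uniform, and the weight is at least $\zeta^{b+1}$ however small $a$ was. The last identity describes exactly how an error in $a$ is passed on.

### 3.2 Extending to Blocks of Tokens

Let $k=2^J$ with $J\ge1$, and suppose for now that $k$ divides $n$. For $0\le j\le J$, partition $[n]$ into consecutive *blocks* of length $2^j$, said to have level $j$. Blocks of length $k$ are *segments*. Let $\mathcal D(t)$ consist of the maximal blocks that partition the part of $t$'s segment up to and including $t$. There are at most $J$ of them.

A *hash function* is a map $y\mapsto\sum_s\omega_{s,y_s}\bmod1$, with shared independent uniform coefficients. Its values at two distinct strings of equal length are independent and uniform. All hash functions below are mutually independent.

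Each block $I$ has a hash function $r_I$ and a *seed* $z_I\in[0,1)$. For a prefix $y$ covering $I$, put

$$
v_I(y)=z_I+r_I(y_{\le\max I})\bmod1,\qquad w_I(y)=F\big(a_I(y),v_I(y)\big).
$$

Here $a_I(y)=q(y_t\mid y_{<t})$ if $I=\{t\}$, and $a_I(y)=w_{I'}(y)w_{I''}(y)$ if $I$ has halves $I',I''$. The encoder computes $\hat a_I,\hat w_I$ by the same recursion on $x$, with $p_t$ in place of $q_t$.

The encoder chooses the seeds one level at a time, independently within each level, so that $v_I(x)$ has density $F(\hat a_I,\cdot)/\hat a_I$. Let $f_I$ be the resulting conditional density of $z_I$, and define

$$
\zeta_I=\zeta(\hat a_I,v_I(x)),\qquad R_I=\hat w_I/w_I(x),\qquad \Lambda=\beta^{J+1}.
$$

For $\lambda\ge1$ and $g\ge0$, we call the weights *$(\lambda,g)$-stable* if, for every $t$,

$$
\mathbb E\Big[\prod_{I\in\mathcal D(t)}R_I^\lambda\ \Big|\ \text{tokens and }\zeta\text{'s of earlier segments}\Big]\le e^{\lambda g}.\tag{2}
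$$

**Lemma 3.2.** *The $\zeta_I$ are independent uniform variables, independent of the text. For every text,*

$$
\mathbb E\sum_I\int f_I\log f_I\le\sum_t\log\frac1{p_t}.
$$

*If $\mathbb E[(p_t/q_t)^\alpha\mid X_{<t}]\le e^{\alpha\rho}$ for all $t$, where $\alpha=\lambda\Lambda$ and $\rho\ge0$, then the weights are $(\lambda,k\Lambda\rho)$-stable.*

The proof is in Appendix A.2. The rescalings magnify the error by only $\Lambda$, which is an arbitrarily small power of $k$ when $b$ is a large constant.

### 3.3 Transmitting the Seeds

The decoder does not know the densities $f_I$. The next lemma transmits samples from them at nearly their KL cost. It is a finite-length version of the polar channel simulation method of Sriramu et al. (2024).

**Lemma 3.3.** *Let $f_1,\dots,f_m$ be cyclic shifts of monotone densities on $[0,1)$, all bounded by $\Omega$, which the encoder can evaluate, integrate and sample. Let $\eta\in(0,1)$. The encoder can draw independent $z_i\sim f_i$ and send a prefix-free message of expected length at most*

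$$
\sum_i\int f_i\log f_i+Cm^{1-c}\log(2m\Omega/\eta).
$$

*A decoder that knows only $m$ and the shared randomness recovers all the $z_i$ with probability at least $1-\eta$. Both take expected time polynomial in $m$ and $\log(\Omega/\eta)$.*

The proof is in Appendix A.3.

### 3.4 Searching for the Text

Given $\lambda$ and $g$, set

$$
S_0=(k^3\ell)^{2b+2},\qquad S=S_0\,e^g\,(6n^2/\delta)^{1/\lambda}.
$$

**The message** has four parts.

1. The seeds, sent level by level using Lemma 3.3 with $\eta=\delta/(3(J+1))$.
2. For each segment $T$, a flag indicating whether $\prod_{I\in\mathcal D(t)}\zeta_I<(k^3\ell)^{-2}$ for some $t\in T$. A flagged segment is also sent verbatim.
3. For each segment $T$, the integer $u_T=\lceil(b+1)\log_2(1/\zeta_T)\rceil$ in unary, followed by a *tag*. The tag is the first $h_T+1$ binary digits of a fresh hash of $x_{\le\max T}$, where $h_T=u_T+\lceil g/\log2\rceil+1$.
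4. A checksum, consisting of $\lceil\log_2(6kS/\delta)\rceil$ digits of a fresh hash of $x$.

**The decoder** gives the empty prefix weight $W=1$. Let $y$ have length $t\in T$, and let $y^-$ be its part preceding $T$. Define

$$
W'(y)=W(y^-)\prod_{I\in\mathcal D(t)}w_I(y).
$$

If $T$ is flagged, replace the product by the indicator that $y$ agrees so far with the verbatim tokens of $T$. Set $W(y)=W'(y)$ except at the end of $T$, where

$$
W(y)=\min\big\{1,\ 2^{h_T}\,\mathbf 1[y\text{ matches the tag}]\,W'(y)\big\}.
$$

At each step, the decoder extends its current prefixes by every token and discards those with $W<1/S$. It returns a surviving full text that matches the checksum.

**Lemma 3.4.** *For every text,*

$$
\mathbb E|M|\le\sum_t\log\frac1{p_t}+\Big(\frac nk+1\Big)(g+Cb)+Cb\,n^{1-c}\log\frac{nV}{\delta p_{\min}}.
$$

*For every text and every $q$, the expected number of decoder calls is at most $n(1+2kS)$. If the weights are $(\lambda,g)$-stable, decoding fails with probability at most $\delta$.*

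The proof is in Appendix A.4.

### 3.5 Compression Bound for Mismatched Language Models

Taking segments of length about $\varepsilon^{\gamma-2}$ gives our main result.

**Theorem 3.5.** *Let $\gamma\in(0,1]$, $\varepsilon\in(0,1/4]$ and $\Gamma\in[0,1]$. There is a code such that, for every model $p$ and text $x$,*

$$
\mathbb E|M|\le\underbrace{L_p(x)}_{\text{Model Loss}}+\underbrace{n\Gamma}_{\text{Loss Gap}}+\underbrace{\frac C\gamma\,n\varepsilon^{2-\gamma}}_{\text{Fluctuation Cost}}+\underbrace{\frac C\gamma\,n^{1-c}\log\frac{nV}{\delta p_{\min}}}_{\text{Transmission Cost}},
$$

*where $p_{\min}$ is the smallest probability that $p$ assigns to a token of $x$.*

*Suppose that $q$ is $\varepsilon$-close to $p$ and that the text comes from any source with $\mathbb E[d_t\mid X_{<t}]\le\Gamma$ for all $t$. Then decoding succeeds with probability at least $1-\delta$. In particular, $\Gamma=\varepsilon^2/2$ suffices when $X\sim p$.*

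*The encoder makes one call per token. The decoder makes at most $(\ell/\varepsilon)^{C/\gamma}(n/\delta)^\gamma$ calls per token in expectation. For fixed $\gamma$, both take expected time polynomial in $n,V,1/\varepsilon,1/\delta$ and $\log(1/p_{\min})$.*

The proof is in Appendix A.5. The loss gap pays, with coefficient one, for the decoder's model being a worse predictor. The fluctuation cost pays for not knowing where it is worse, and does not depend on the vocabulary. The transmission cost becomes negligible once $n$ exceeds a polynomial in $1/\varepsilon$ and the logarithmic factor.

For a sense of the rates, ignore constants and take $\varepsilon=10^{-3}$ and $\gamma=0.2$. Then $\sqrt{\varepsilon\log(1/\varepsilon)}\approx0.08$, whereas $\varepsilon^{2-\gamma}\approx4\times10^{-6}$. Another choice of parameters, also given in Appendix A.5, attains $O(\varepsilon^2)$ with a search quasipolynomial in $1/\varepsilon$.

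## 4 An Empirical Condition for Individual Texts

Real text need not satisfy a conditional mean bound at every context. The same code also has a guarantee that uses only the two realized loss sequences. For a fixed text, put

$$
D_I=\sum_{t\in I}(d_t-\Gamma),\qquad
\sigma^2=\max_{\text{segments }T}\ \frac1{(J+1)k}\sum_{I\subseteq T}D_I^2.
$$

If the terms $d_t-\Gamma$ were uncorrelated and centered, the expression for each segment would estimate their average variance. Including longer blocks accounts for any persistent drift.

**Theorem 4.1.** *For every $\gamma\in(0,1]$ there is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. For every fixed $x,p,q$ with $\sigma\le\varepsilon$, the code of Theorem 3.5 recovers $x$ with probability at least $1-\delta$, with the same length and time bounds.*

The proof is in Appendix A.6. This theorem assumes neither a source distribution nor closeness of the logits. Away from the actual text, the models can be unrelated.

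## 5 Optimality and the Need for Search

Call a code *$(\varepsilon,\delta)$-tolerant* if it fails with probability at most $\delta$ whenever $p,q$ are $\varepsilon$-close and $X\sim p$. Both lower bounds hold already for binary tokens and models that depend only on position.

### 5.1 The Quadratic Limit

**Theorem 5.1.** *Every $(\varepsilon,\delta)$-tolerant code, regardless of running time, has expected overhead at least $\frac n2\tanh^2\varepsilon-\delta n-1$ for some $p$.*

Together with Theorem 3.5, this settles the exponent. For long texts and $\delta=1/n$, polynomial-time codes achieve every exponent below $2$, and no code achieves an exponent above $2$.

### 5.2 Decoders That Do Not Search

A decoder is *streaming* if it calls the model only on the prefix it has already output, and outputs the next token before calling again. This includes the decoders of Adler and Tang (2026) and Hu and Tang (2026). We allow it to read the whole message and to use unlimited computation.

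**Theorem 5.2.** *For sufficiently small $\varepsilon$ and $\delta\le\varepsilon^2$, every $(\varepsilon,\delta)$-tolerant code with a streaming decoder has expected overhead at least $cn\varepsilon$ for some $p$.*

Both proofs are in Appendix A.7. Allowing a small failure probability is therefore not enough to bring a streaming code below linear overhead.

## 6 Additional Related Work

**Compression without a common model.** The codes of Adler and Tang (2026) and Hu and Tang (2026) decode every text correctly within their mismatch tolerance. That guarantee is stronger than ours, and Section 2.1 shows that it is incompatible with our length bound. A more recent code (arXiv:2612.14170) also treats bounded logit mismatch. Juba et al. (2011) introduced compression with uncertain priors, Haramaty and Sudan (2014) studied deterministic schemes, and Braverman and Juba (2019) proved lower bounds for multiplicative uncertainty.

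**Search and resampling.** Decoding hashes by tree search goes back to sequential decoding, whose cost grows sharply beyond the cutoff rate (Arıkan, 1996). Our encoder's prediction of the decoder's weights plays a role similar to feedback in posterior matching (Shayevitz and Feder, 2011). Unbiased rescaling is standard in particle filtering (Fearnhead and Clifford, 2003), and Lindsten et al. (2017) organize resampling along a tree. Related stability questions arise in shared-randomness token sampling (Daliri et al., 2025) and high-dimensional rounding (Kindler et al., 2008).

**Channel simulation.** Lemma 3.3 uses the construction of Sriramu et al. (2024), source polarization (Arıkan, 2010), and the potential-function argument found in Guruswami and Xia (2015). We include a proof because we need a polynomial rate for arbitrary unequal biases. The chain-rule step in Theorem 5.2 follows the converse for causal side information of Weissman and El Gamal (2006).

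## 7 Discussion

An efficient compressor can treat numerical disagreement between language models almost as a second-order effect. Knowing the receiver's loss approximately along one text is enough to replace exponential search by a polynomial list, at nearly the same overhead.

The result has several limitations. Our polynomial exponents are large, the transmission cost decays slowly, and we have not implemented the code. We use shared randomness and ideal real arithmetic. Although the optimal exponent is determined, we do not show that overhead $O(\varepsilon^2)$ is attainable with polynomially many calls. A more practical question is how much of the improvement survives with a list of only a few prefixes.

## A Proofs

We write $H_2$ for binary entropy in nats.

### A.1 The Rescaling Map

*Proof of Lemma 3.1.* Let $G=v^b+(1-v^b)/a$. Then $G\ge1$ is nonincreasing in $v$, $F=G^{-\beta}$, and $\zeta^{b+1}=v^{b+1}F$. This proves part 1.

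Since $\zeta=vG^{-1/b}$,

$$
\partial_v\zeta=G^{-\beta}\big(G-v^b(1-1/a)\big)=F/a.
$$

Also $\zeta(a,0)=0$ and $\zeta(a,1)=1$, which proves part 2.

Finally, $\zeta^b=v^b/G$ and $1-\zeta^b=(1-v^b)/(aG)$. Hence

$$
\frac{v^b+(1-v^b)/a'}{G}=\zeta^b+(1-\zeta^b)\frac a{a'}.
$$

Raising this to the power $\beta$ proves part 3. ∎

### A.2 Cost and Stability of the Weights

*Proof of Lemma 3.2.* Condition on the text, the hash functions and all lower-level seeds. The $v_I(x)$ at the current level are independent, with distribution functions $\zeta(\hat a_I,\cdot)$. Their transforms $\zeta_I$ are therefore independent and uniform, whatever the conditioning.

Under the same conditioning, $\int f_I\log f_I$ is the expectation of $\log(\hat w_I/\hat a_I)$. These logarithms are integrable by Lemma 3.1(1). Within a segment they telescope:

$$
\sum_{I\subseteq T}\log\frac{\hat w_I}{\hat a_I}=\log\hat w_T+\sum_{t\in T}\log\frac1{p_t}.
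$$

The cost bound follows from $\hat w_T\le1$.

For stability, put $\mu_j=\alpha\beta^{-(j+1)}$, so that $\mu_{-1}=\alpha$ and $\mu_J=\lambda$. For a level-$j$ block, Lemma 3.1(3) and convexity of $s\mapsto s^{\mu_{j-1}}$ give

$$
R_I^{\mu_j}\le\zeta_I^b+(1-\zeta_I^b)(R_{I'}R_{I''})^{\mu_{j-1}}.\tag{3}
$$

At a singleton, $R_{I'}R_{I''}$ is replaced by $p_t/q_t$.

Let $\mathcal F_t$ be generated by $X_{\le t}$ and the $\zeta_I$ with $\max I\le t$. The moment hypothesis still holds given $\mathcal F_{t-1}$, because the $\zeta$'s are independent of the text. We claim that

$$
\mathbb E[R_I^{\mu_j}\mid\mathcal F_{\min I-1}]\le e^{|I|\alpha\rho}.
$$

The last factor in (3) satisfies this bound by hypothesis at a singleton. At higher levels it does so by induction, conditioning first on everything before the second half. Since $\zeta_I$ is independent of that factor and of the past, the expectation of (3) is a convex combination of $1$ and a number at most $e^{|I|\alpha\rho}$. This proves the claim.

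As $\lambda\le\mu_j$ and $\rho\ge0$, Jensen's inequality gives the same bound for $R_I^\lambda$. Successive conditioning on the blocks of $\mathcal D(t)$ bounds the left side of (2) by $e^{k\alpha\rho}=e^{\lambda k\Lambda\rho}$. ∎

### A.3 Seed Transmission

**Lemma A.1.** *An encoder holding $\pi_1,\dots,\pi_m\in[0,1]$ can generate independent bits with these biases and transmit them exactly, in polynomial time, with expected length at most $\sum_j(\log2-H_2(\pi_j))+Cm^{1-c}$.*

*Proof.* Let $N$ be the largest power of two not exceeding $m^{1/3}$. Add fewer than $N$ fair bits so that $N$ divides $m$. Use a shared random permutation to arrange the biases in rows of length $N$.

Consider a row with biases $\Pi$. Let $U$ be the polar transform of independent bits with those biases. This transform is invertible, and successive cancellation computes

$$
P_i=\Pr(U_i=1\mid\Pi,U_{<i}),\qquad i=1,\dots,N,
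$$

in $O(N\log N)$ operations (Arıkan, 2010). Using shared uniforms $\xi_i$, the encoder sets $U_i=\mathbf 1[\xi_i<P_i]$, which produces the exact law. The decoder's initial guess is $\mathbf 1[\xi_i<1/2]$.

For each column $i$, the encoder sends the number of rows with a wrong guess and the rank of that subset of rows. Let $e_i=\mathbb E|P_i-1/2|$. The entropy bound on binomial coefficients and Jensen's inequality bound the expected length by

$$
\frac mN\sum_iH_2(e_i)+O(N\log 2m).
$$

A row samples the biases without replacement. Replacing it by independent samples changes each $e_i$ by at most $N^2/(2m)$. By subadditivity of $H_2$, this changes the bound by at most $mH_2(N^2/(2m))$. We may therefore analyze independent samples.

Put $H_i=\mathbb EH_2(P_i)$ and $Z_i=2\mathbb E\sqrt{P_i(1-P_i)}$. The chain rule gives $\frac mN\sum_iH_i=\sum_jH_2(\pi_j)$. We have $H_2(s)\le2\sqrt{s(1-s)}$, and Jensen's inequality gives $e_i\le\frac12\sqrt{1-Z_i^2}$. Hence

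$$
H_2(e_i)-(\log2-H_i)\le\min\{Z_i,\,2(1-Z_i)^{1/4}\}\le3\big(Z_i(1-Z_i)\big)^{1/4}.\tag{4}
$$

The $Z_i$ arise from $\log_2N$ polarization steps. Each step combines two independent copies of a bit and its side information. It replaces their parameter $Z$ by

$$
Z^+=Z^2,\qquad Z^-=\mathbb E\sqrt{s_1^2+s_2^2-s_1^2s_2^2}.
$$

Here $s_1,s_2$ are independent copies of $2\sqrt{P(1-P)}$, where $P$ is the posterior bias of the bit. The last square root is convex in each argument on $[0,1]$, so

$$
Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2.
$$

The lower bound implies $1-Z^-\le(1-Z)(1-Z^2)$.

The potential $\sqrt{Z(1-Z)}$ is thus multiplied by at most $\sqrt{Z(1+Z)}$ in one branch and $\sqrt{(2-Z)(1-Z^2)}$ in the other. The squares of these factors sum to $2-Z^2(1-Z)$. Their average is therefore below one on $(0,1)$, and it equals $1/\sqrt2$ at both endpoints. By continuity it is at most an absolute constant $\kappa<1$. Consequently,

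$$
\frac1N\sum_i\sqrt{Z_i(1-Z_i)}\le\kappa^{\log_2N}.
$$

By (4) and Cauchy–Schwarz, the total excess length is at most

$$
3m\kappa^{(\log_2N)/2}+mH_2\big(N^2/(2m)\big)+O(N\log2m)\le Cm^{1-c}.\qquad∎
$$

*Proof of Lemma 3.3.* Send $B=\lceil\log_2(m\Omega/\eta)\rceil$ in unary. Generate the first $B$ binary digits of all the samples, one digit position at a time. At each position, apply Lemma A.1 with fresh randomness to the conditional biases given the earlier digits. By the chain rule, the leading terms sum in expectation to the KL divergence of the digit strings from uniform. By data processing, this is at most $\sum_i\int f_i\log f_i$.

Both parties fill in the remaining digits from shared randomness. The resulting $\tilde z_i$ are independent, with densities $\bar f_i$ obtained by averaging $f_i$ over cells of width $2^{-B}$. The variation of $f_i$ is at most $2\Omega$, so $\mathrm{TV}(f_i,\bar f_i)\le2^{-B}\Omega\le\eta/m$.

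The encoder now applies a maximal coupling independently for each $i$. It keeps $z_i=\tilde z_i$ with probability $\min\{1,f_i(\tilde z_i)/\bar f_i(\tilde z_i)\}$. Otherwise it samples proportionally to $(f_i-\bar f_i)_+$ by rejection from $f_i$, which takes constant expected time overall. Then $z_i\sim f_i$ exactly, and $z=\tilde z$ with probability at least $1-\eta$. ∎

### A.4 Analysis of the Search

*Proof of Lemma 3.4.*

**Length.** The density $f_I$ is bounded by $1/\hat a_I$. At any level, Lemma 3.1(1) and the expected maximum of independent exponentials give

$$
\mathbb E\log\max_I\frac1{\hat a_I}\le\log\frac1{p_{\min}}+2(b+1)(1+\log n).
$$

Level $j$ has $n/2^j$ seeds. By Lemmas 3.2 and 3.3, the seeds therefore cost at most the first and last terms of the claimed bound.

Since $\mathbb E\zeta_I^{-1/2}=2$, Markov's inequality and a union bound show that a segment is flagged with probability at most $k2^J/(k^3\ell)=1/(k\ell)$. Verbatim transmission thus costs at most one bit per segment in expectation. Each tag and its length cost at most $g+Cb$ in expectation. The checksum costs at most $g+Cb\log(nV/\delta)$. Adding these proves the length bound.

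**Incorrect prefixes.** Condition on the text, the randomness used to transmit the seeds, and every hash value computed by the encoder. This fixes the message and the seeds used by the decoder.

Fix a string $y$ of length $t$ that first differs from $x$ at position $\tau$. The encoder evaluated each hash function on only one string. Hence the hash values of $y$ at times $s\ge\tau$ remain independent and uniform.

In an unflagged segment, extending a prefix first multiplies its weight by $q(y_s\mid y_{<s})$. Then, for each block ending at $s$ in increasing order of level, the factor $a_I$ is replaced by $F(a_I,v_I)$. For $s\ge\tau$, each replacement preserves conditional expectation by Lemma 3.1(2). In a flagged segment, the weight is simply multiplied by the indicator of the verbatim token. A tag contributes a factor of mean $1/2$, and the cap can only reduce the weight.

All weights are at most one, and the next-token multipliers sum to one. Summing over all $y$ with the given $\tau$ therefore gives expected weight at most $2^{-\nu}$, where $\nu$ counts the segment ends in $[\tau,t]$. Each value of $\nu$ arises for at most $k$ values of $\tau$, so

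$$
\mathbb E\sum_{y\in[V]^t,\ y\ne x_{\le t}}W(y)\le2k.
$$

At most $2kS$ incorrect prefixes survive each step in expectation, which proves the bound on calls. The checksum uses an independent hash, so some incorrect survivor matches it with probability at most $\delta/3$.

**The correct prefix.** All seeds are recovered except with probability $\delta/3$. We analyze the weights defined by the encoder's seeds and add this probability at the end.

Let $K_i=W(x_{\le ik})$, and let $T$ be segment $i$. By construction, $2^{h_T}\hat w_T\ge2e^g$ and $2^{h_T}\ge2e^g$. Whether or not $T$ is flagged,

$$
K_i^{-\lambda}\le1+K_{i-1}^{-\lambda}\,\frac{1+R_T^\lambda}{(2e^g)^\lambda}.
$$

The variable $K_{i-1}$ is determined by the tokens and $\zeta$'s of earlier segments. By (2), the fraction has conditional mean at most one. Since $K_0=1$, it follows that $\mathbb EK_{i-1}^{-\lambda}\le i\le n$.

For $t$ in an unflagged segment, Lemma 3.1(1) gives $\prod_{I\in\mathcal D(t)}\hat w_I\ge1/S_0$. Also, a tag never decreases the correct prefix's weight. In either kind of segment, then,

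$$
W(x_{\le t})^{-\lambda}\le K_{i-1}^{-\lambda}S_0^\lambda\Big(1+\prod_{I\in\mathcal D(t)}R_I^\lambda\Big).
$$

The expectation is at most $2n(S_0e^g)^\lambda$. By Markov's inequality, the correct prefix is ever discarded with probability at most $2n^2(S_0e^g/S)^\lambda=\delta/3$. The three failure probabilities sum to $\delta$. ∎

### A.5 The Main Bound

*Proof of Theorem 3.5.* Use the proxies $p_t=e^{-\Gamma}p(x_t\mid x_{<t})$, so that $\sum_t\log(1/p_t)=L_p(x)+n\Gamma$. This rescaling changes $\log(1/p_{\min})$ by at most one. Set

$$
b=\lceil6/\gamma\rceil,\qquad\lambda=g=2/\gamma.
$$

Let $k$ be the largest power of two with $2k\le\min\{\varepsilon^{\gamma-2},2n\}$. Then $k\ge2$ and $n/k\le4n\varepsilon^{2-\gamma}+2$. If necessary, complete the last segment with fixed tokens having $p_t=q_t=1$. This at most doubles $n$.

Since $\Lambda^2\le e^{2(J+1)/b}\le(2k)^{\gamma/2}$,

$$
k\Lambda^2\varepsilon^2\le(2k)^{1+\gamma/2}\varepsilon^2\le\varepsilon^{\gamma^2/2}\le1.\tag{5}
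$$

By (1), the hypothesis of Lemma 3.2 holds with $\rho=\alpha\varepsilon^2/2$. By (5), $k\Lambda\rho\le\lambda/2\le g$, so the weights are $(\lambda,g)$-stable. Lemma 3.4 gives the length and failure bounds. It also gives the bound on calls, because $k\le\varepsilon^{-2}$ and $1/\lambda=\gamma/2$. Processing one call takes time polynomial in $n$ and $V$, and Lemma 3.3 bounds the remaining work. ∎

For the quasipolynomial variant, let $k$ be the least power of two that is at least $\varepsilon^{-2}\log(1/\varepsilon)$, and assume $n\ge k$. Take $b=J+1$, $\lambda=1$ and $g=4k\varepsilon^2$. Now $\Lambda\le e$, so again $k\Lambda\rho\le g$. The fluctuation cost per token is $(g+Cb)/k=O(\varepsilon^2)$, and the number of calls is $(\ell/\varepsilon)^{O(\log(1/\varepsilon))}\,\mathrm{poly}(n/\delta)$.

### A.6 Individual Texts

*Proof of Theorem 4.1.* It suffices to verify (2) using only the randomness of the $\zeta$'s. With the proxies of Appendix A.5, $D_I=\sum_{t\in I}\log(p_t/q_t)$, where padding contributes zero.

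Let $s_I=\alpha^2\sum_{I^*\subseteq I}D_{I^*}^2$. By (5), every segment satisfies $s_T\le\lambda^2(J+1)\varepsilon^{\gamma^2/2}$. Since $J+1\le2\log_2(1/\varepsilon)$, we can choose $\varepsilon_0$ so that

$$
s_T\le\frac1{J+1}.
$$

Put $\theta=\mathbb E(1-\zeta_I^b)=b/(b+1)$ and $\Psi(y)=\log(1-\theta+\theta e^y)$. The function $\Psi$ is increasing. By Jensen's inequality and Hoeffding's lemma, $\theta y\le\Psi(y)\le\theta y+y^2/8$.

Define $\phi_I=\Psi(\alpha D_I)$ at singletons and $\phi_I=\Psi(\phi_{I'}+\phi_{I''})$ otherwise. For a fixed text, the ratios $R_I$ of disjoint blocks are independent. Thus (3) gives $\mathbb ER_I^{\mu_j}\le e^{\phi_I}$.

Write $\phi_I=\theta^{j+1}\alpha D_I+\nu_I$. Let $\nu=\nu_{I'}+\nu_{I''}$, with $\nu=0$ at singletons. The bounds on $\Psi$ give

$$
0\le\nu_I\le\nu+\tfrac14\big(\nu^2+\alpha^2D_I^2\big).
$$

It follows by induction that

$$
\nu_I\le\tfrac14\Big(1+\frac1{J+1}\Big)^js_I\le s_I.
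$$

Indeed, the induction hypothesis gives $\nu\le1/(J+1)$, and hence $\nu_I\le(1+\frac1{J+1})\nu+\alpha^2D_I^2/4$.

By Jensen's inequality, $\mathbb ER_I^\lambda\le\exp(\alpha|D_I|+s_I)$. The blocks in $\mathcal D(t)$ are disjoint, and their ratios are independent of earlier segments. By Cauchy–Schwarz, the logarithm of the left side of (2) is at most

$$
\sqrt{Js_T}+s_T\le2\le\lambda g.\qquad∎
$$

### A.7 Lower Bounds

Let $\omega$ denote the shared randomness. Since messages are prefix free, $\mathbb E|M|\ge H(M\mid\omega)$.

*Proof of Theorem 5.1.* Let $q$ be uniform on bits. Independently at each position, give $p$ the logits $(\varepsilon,-\varepsilon)$ or $(-\varepsilon,\varepsilon)$ with equal probability. Averaged over $p$, the text is uniform. Fano's inequality gives $H(M\mid\omega)\ge(1-\delta)n\log2-\log2$. On the other hand, Pinsker's inequality gives

$$
\mathbb EL_p(X)=nH_2\Big(\frac{1+\tanh\varepsilon}2\Big)\le n\log2-\frac n2\tanh^2\varepsilon.
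$$

Subtracting proves the bound on average over $p$, and hence for some $p$. ∎

*Proof of Theorem 5.2.* Let $m=1+\lceil3/\varepsilon\rceil$, and put $\pi_i=\frac14+\frac{i-1}{2(m-1)}$ for $1\le i\le m+1$. At each position, independently draw a uniform $i_t\in[m]$ and a fair bit $B_t$. Let $p$ have bias $\pi_{i_t}$ and let $q$ have bias $\pi_{i_t+B_t}$. The grid spacing is at most $\varepsilon/6$, so these models are $\varepsilon$-close for small $\varepsilon$.

Given $M$, $\omega$ and the earlier model answers, the streaming decoder's next output is a function $f_t:[m+1]\to\{0,1\}$ of the current answer. (Any private randomness of the decoder is included in $\omega$.) The triples $A_t=(i_t,X_t,B_t)$ are independent of each other and of $\omega$. Therefore

$$
\mathbb E|M|\ge I(M,\omega;A_{\le n})=\sum_tI(M,\omega,A_{<t};A_t)\ge\sum_tI(f_t;i_t,X_t).\tag{6}
$$

Fix $t$ and omit its subscript. The bit $B$ is independent of $(f,i,X)$, and $\Pr(f(i+B)\ne X)\le\delta$. Thus

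$$
\Pr(f(i)\ne X)+\Pr(f(i+1)\ne X)\le2\delta.\tag{7}
$$

By Fano's inequality,

$$
I(f;i,X)\ge H(X\mid i)+I(f;i)-H_2(2\delta).
$$

We bound $I(f;i)$ by comparing the joint law of $(f,i)$ with the product of its marginals.

Suppose first that $f$ is nonconstant with probability at least $1/12$. The event $f(i)\ne f(i+1)$ has probability at least $1/(12m)$ under the product law. By (7), it has probability at most $2\delta$ under the joint law. KL divergence dominates squared Hellinger distance, so for small $\varepsilon$,

$$
I(f;i)\ge\Big(\sqrt{1/(12m)}-\sqrt{2\delta}\Big)^2\ge c\varepsilon.
$$

Otherwise, consider the statistic $(f(i)-\frac12)(\pi_i-\frac12)$, which lies in $[-\frac18,\frac18]$. Under the product law, constant functions contribute zero to its mean, so that mean is at most $1/96$. Under the joint law, (7) shows that its mean is at least $\operatorname{Var}(\pi_i)-\delta/2\ge1/48-\delta/2$. Pinsker's inequality then gives $I(f;i)\ge c$.

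In both cases $I(f;i)\ge c\varepsilon$, while $H_2(2\delta)=O(\varepsilon^2\log(1/\varepsilon))$. Substituting in (6) and using $\mathbb EL_p(X)=\sum_tH(X_t\mid i_t)$ proves the bound on average over $p$, and hence for some $p$. ∎
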